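# ABOUT THE ABSENCE OF DELAY FOR MARKOV KERNELS WITH FINITELY MANY SLOW MODES

Claude

*Autonomous unpublished manuscript*

In 2002 Miclo showed that the large deviation rate of the relaxation time of a finite generalized Metropolis algorithm can be read from the singular gap of a bounded power of its kernel. We prove a nonasymptotic inequality behind this fact, valid on any state space. Let $P$ be a Markov kernel with an invariant probability, such that $P^n$ has at most $k\le n$ singular values above $1/2$. Then the mean rate at which any function loses variance over $m\ge n$ steps is at most $Ck^2$ times its mean rate over the first $18n$ steps. The constant $C$ is universal and the order $k^2$ is optimal. Under the same assumption, the singular values of $P^{9n}$ determine the relaxation time and the distances of the slow eigenvalues to the unit circle, up to factors polynomial in $n$, and these eigenvalues lie near roots of unity of order at most $2n$. As an application, we obtain a convergence theorem for simulated annealing driven by an arbitrary measurable map of the torus with Gaussian noise.

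*AMS subject classifications.* Primary 60J05; secondary 47A10, 37A30, 65C40.

*Key words and phrases.* Irreversible Markov kernels, singular values, relaxation times, delaying effect, asymptotic periodicity, hypocoercivity, simulated annealing.

**1. Introduction.** In [14], Miclo asked whether the long time behavior of an irreversible Markov kernel can be inferred from a small number of its iterations. We first introduce the quantities involved and recall his answer.

Let $P$ be a Markov kernel on a measurable space $S$, with an invariant probability $\mu$. Neither reversibility nor irreducibility is assumed. We denote by $(X_m)_{m\ge0}$ the stationary chain and by $\|\cdot\|$ the norm of the complex space $\mathbb L^2(\mu)$. The variance lost by a function $f$ in $m$ steps is
$$\mathcal E_m(f):=\|f\|^2-\|P^mf\|^2 .$$
This is the Dirichlet form of the reversible operator $P^{*m}P^m$, and it is nondecreasing in $m$. If $P$ is reversible, the mean rate $\mathcal E_m(f)/m$ is nonincreasing, so the first step bounds the speed at all later times. For irreversible kernels this rate can grow considerably, which is the mechanism of hypocoercivity [18].

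For an operator $T$ on a Hilbert space and $j\ge0$, consider the singular value
$$\sigma_j(T):=\sup_{\dim E=j+1}\ \min_{f\in E\setminus\{0\}}\frac{\|Tf\|}{\|f\|},$$
taken to be $0$ if there is no such subspace $E$. Thus $\sigma_0(P^m)=1$, and $\sigma_1(P^m)$ is the norm of $P^m$ on centered functions. The singular gaps and the relaxation times are
$$\lambda_j(m):=1-\sigma_j(P^m)^2,\qquad \tau_j:=\inf\{m\ge1:\sigma_j(P^m)\le1/2\}\le+\infty .$$
The gap $\lambda_j(m)$ is nondecreasing in $j$ and in $m$.

Miclo considers a fixed finite set $S$ and kernels satisfying $\beta^{-1}\ln P_\beta(x,y)\to-V(x,y)$ as $\beta\to+\infty$, where $V$ is irreducible. In this setting $\beta^{-1}\ln\tau_1$ converges to the constant $H_3$ of Catoni [1]. Theorem 4.3 of [14] states that $-\beta^{-1}\ln\lambda_1(n)$ has the same limit for every sufficiently large fixed $n$. Miclo calls this the absence of a delaying effect, and it is what makes a spectral study of simulated annealing possible. His proof uses the finite energy landscape defined by $V$ and works on the logarithmic scale.

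Our main result shows that only the number of modes which are still slow matters. It holds for every function, with constants independent of the state space.

**THEOREM 1.1.** *Let $1\le k\le n$ and assume that $\delta:=\lambda_k(n)>0$. Then for all $f\in\mathbb L^2(\mu)$ and all $m\ge n$,*
$$\frac{\mathcal E_m(f)}{m}\le 2\cdot10^4\,\frac{k^2}{\delta^2}\,\frac{\mathcal E_{18n}(f)}{n}.\tag{1}$$
*For a continuous time Markov semigroup leaving $\mu$ invariant, the same bound holds for real $m\ge n>0$, without the restriction $k\le n$.*

In discrete time, the factor $k^2$ is optimal and a number of steps of order $k$ is needed on the right-hand side (Proposition 3.2). No inequality of this kind holds for general contractions, even in dimension two [Remark 5.4(a)].

The reason for (1) is that a function which survives for long enough must move periodically. Let $\mathcal R_N$ be the set of roots of unity of order at most $N$.

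**THEOREM 1.2.** *Let $n\ge1$ and assume that $\delta:=\lambda_n(n)>0$. Let $f\in\mathbb L^2(\mu)$ be real, and let $\eta>0$ satisfy $\mathcal E_{9n}(f)\le\eta$. There exist bounded functions $(g_\omega)_{\omega\in\mathcal R_{2n}}$ such that*
$$\forall m\ge2n,\qquad \mathbb E\bigg[\Big|f(X_m)-\sum_{\omega\in\mathcal R_{2n}}\omega^mg_\omega(X_0)\Big|^2\bigg]\le10^4\,\frac{nm\eta}{\delta^2}.$$

This is a quantitative form of the asymptotic periodicity classes suggested in Remark 4.6(b) of [14].

For the spectral consequences, call an integer $d\ge1$ *admissible* if
$$\sigma_d(P^d)\le1/2,$$
that is, if at most $d$ modes survive $d$ steps. For instance, $\operatorname{card}(S)$ and $\tau_1$ are admissible when they are finite. So is any $d\ge4\|P\|_{\mathrm{HS}}^2$, where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm.

Let $r_j$ be the infimum of the $r\ge0$ for which the spectrum of $P$ in $\{|z|>r\}$ consists of eigenvalues of total algebraic multiplicity at most $j$. For a matrix, $1=r_0\ge r_1\ge\cdots$ are the moduli of the eigenvalues. The letters $C$ and $c$ stand for positive universal constants, which may change from line to line.

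**THEOREM 1.3.** *Let $d$ be admissible. For all $j\ge1$,*
$$\frac1{Cd\,\lambda_j(9d)}\le\tau_j\le\frac{Cjd}{\lambda_j(9d)},\tag{2}$$
$$\frac{\lambda_j(9d)}{Cj}\le1-r_j^d\le Cd^3\lambda_j(9d).\tag{3}$$
*Moreover, every point $z$ of the spectrum of $P$ satisfies*
$$\operatorname{dist}(z,\mathcal R_{2d})\le Cd^3(1-|z|).\tag{4}$$

Singular gaps have been used to bound relaxation times from above since Fill [5]. The upper bound in (2) and the lower bound in (3) are of this classical type; the point is that they can be reversed.

Several other descriptions of $\tau_1$ are known. Paulin's pseudo-spectral gap [17] is a supremum over all powers of $P$. Chatterjee [2] relates the singular gap of the generator to time averages, and Eberle and Lörler [4] show that its analogue for two independent copies gives the relaxation time. These results do not compare short time with long time dissipation. The comparisons with eigenvalues obtained by Jerison [9] and by Mehta and Schulman [13] lose factors depending on the number of states. Theorem 1.2 has a qualitative ancestor in the asymptotic periodicity theorem of Lasota, Li and Yorke [12]. The bound (4) is a rough analogue, on general spaces, of the results of Dmitriev and Dynkin [3] and of Karpelevich [10] on stochastic matrices.

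Our proof borrows the approximation by step functions of Kwok, Lau, Lee, Oveis Gharan and Trevisan [11], and two elementary facts about words, going back to Morse and Hedlund [16] and to Fine and Wilf [6]. We combine them with a martingale estimate of the rate at which the chain loses its phase.

The next section proves Theorem 1.2 for indicator functions, and Section 3 extends it to all functions and deduces Theorem 1.1. Section 4 is devoted to Theorem 1.3. In Section 5 we return to low temperatures and to simulated annealing.

**2. Periodicity classes.** Fix $n\ge1$ with $\delta:=\lambda_n(n)>0$. Our goal here is the following statement.

**PROPOSITION 2.1.** *Let $A\subset S$ be measurable and $\varepsilon:=\mathcal E_{9n}(\mathbb 1_A)$. There exist measurable functions $b_m:S\to\{0,1\}$, $m\in\mathbb Z$, such that for each $x\in S$ the sequence $(b_m(x))_{m\in\mathbb Z}$ has a period at most $2n$, and*
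$$\forall m\ge2n,\qquad \mathbb P[b_m(X_0)\ne\mathbb 1_A(X_m)]\le332\,m\varepsilon/\delta .$$

We will often use a probabilistic expression of the forms $\mathcal E_m$. If $Y$ and $Y'$ are independent given $X_0$, both with conditional law $P^m(X_0,\cdot)$, then
$$\mathcal E_m(f)=\mathbb E\big[|f(X_m)-P^mf(X_0)|^2\big]=\tfrac12\,\mathbb E\big[|f(Y)-f(Y')|^2\big].\tag{5}$$
The assumption on $\delta$ enters only through the next standard lemma.

**LEMMA 2.2.** *In a family of functions with pairwise disjoint supports, at most $n$ members $g$ satisfy $\mathcal E_n(g)<\delta\|g\|^2/2$.*

PROOF. Suppose that $g_0,\dots,g_n$ all do. At most two of the differences $g_i(Y)-g_i(Y')$ are nonzero. By (5), every nonzero combination $g=\sum c_ig_i$ therefore satisfies
$$\mathcal E_n(g)\le2\sum_i|c_i|^2\mathcal E_n(g_i)<\delta\|g\|^2.$$
These combinations span a space of dimension $n+1$, which contradicts the definition of $\delta$. □

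For $0\le i\le9n$, put
$$h_i:=P^i\mathbb 1_A,\qquad a_i:=\mathbb 1_{\{h_i>1/2\}} .$$
Thus $a_i(X_0)$ is the best guess of $\mathbb 1_A(X_i)$. Since $\mu[h_i(1-h_i)]=\mathcal E_i(\mathbb 1_A)\le\varepsilon$, we have
$$\mathbb P[a_i(X_0)\ne\mathbb 1_A(X_i)]=\mu[|h_i-a_i|]\le2\varepsilon .\tag{6}$$

Let $I:=\{2n,\dots,7n\}$. Define $G$ as the set of points $x$ satisfying both conditions below:

(i) the finite sequence $(a_i(x))_{i\in I}$ has a period at most $2n$;

(ii) $|h_i(x)-a_i(x)|\le1/4$ for all $i\in I$.

**LEMMA 2.3.** *We have $\mu(S\setminus G)\le328\,n\varepsilon/\delta$.*

PROOF. For $0\le t\le2n$, consider the word
$$W_t(x):=(a_t(x),a_{t+1}(x),\dots,a_{t+7n-1}(x)).$$
By (6) and stationarity, each of $a_{i+t}(X_0)$ and $a_i(X_t)$ differs from $\mathbb 1_A(X_{i+t})$ with probability at most $2\varepsilon$. Summing over the $7n$ letters gives
$$\mathbb P[W_t(X_0)\ne W_0(X_t)]\le28\,n\varepsilon .\tag{7}$$

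The sets $S_w:=\{W_0=w\}$ form a partition of $S$. By (5) with $m=n$ and (7) with $t=n$,
$$\sum_w\mathcal E_n(\mathbb 1_{S_w})=\mathbb P[W_0(Y)\ne W_0(Y')]\le56\,n\varepsilon .$$
Call $w$ *frequent* if $\mathcal E_n(\mathbb 1_{S_w})<\delta\mu(S_w)/2$. By Lemma 2.2 there are at most $n$ frequent words. The sets $S_w$ attached to the other words have total measure at most $112\,n\varepsilon/\delta$. Using (7) again, we get
$$\forall\,0\le t\le2n,\qquad\mu(W_t\text{ is not frequent})\le140\,n\varepsilon/\delta .$$

By Markov's inequality, for $x$ outside a set of measure at most $280\,n\varepsilon/\delta$, at least $n+1$ of the $2n+1$ words $W_t(x)$ are frequent. Two of them then coincide, say $W_t(x)=W_{t+p}(x)$ with $0\le t<t+p\le2n$. This means that $(a_i(x))$ has period $p$ on $\{t,\dots,t+p+7n-1\}$, which contains $I$. So (i) holds at such points.

Finally, $\operatorname{card}(I)\le6n$, so (6) shows that (ii) fails on a set of measure at most $48\,n\varepsilon$. □

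For $x\in G$, let $(b_i(x))_{i\in\mathbb Z}$ be the periodic extension of $(a_i(x))_{i\in I}$, using its smallest period. For $x\notin G$, set $b_i(x):=0$.

Suppose that $X_t\in G$, and let $t+u\le+\infty$ be the time of the next visit to $G$. We say that a *bad excursion* starts at $t$ in either of the following cases:

- it is *long*: $u>n$;
- it *slips*: $u\le n$ and $b_j(X_t)\ne b_{j-u}(X_{t+u})$ for some $j\in\mathbb Z$.

The next bound contains no factor $n$, and this is what leads to the optimal order in (1).

**LEMMA 2.4.** *The probability that a bad excursion starts at a given time is at most $332\,\varepsilon/\delta$.*

PROOF. By stationarity we may consider time $0$. For $1\le i\le n$, the events
$$\{X_{n-i}\in G,\ X_{n-i+1}\notin G,\dots,X_n\notin G\}$$
are disjoint and contained in $\{X_n\notin G\}$. Each is at least as likely as a long excursion starting at $0$. By Lemma 2.3, the latter therefore has probability at most $328\,\varepsilon/\delta$.

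To treat slips, we use a weak form of the theorem of Fine and Wilf. If two sequences indexed by $\mathbb Z$ have periods $p,q\le2n$, their difference $e$ satisfies
$$e_{i+p+q}-e_{i+p}-e_{i+q}+e_i=0 .$$
It thus vanishes identically if it vanishes at $4n$ consecutive indices. Hence a slip of duration $u$ starting at $0$ is detected at some $j\in\{3n,\dots,7n-1\}$. Both $j$ and $j-u$ belong to $I$, so (ii) gives
$$|h_{j-u}(X_u)-h_j(X_0)|\ge1/2 .$$

Let $B(t,u)$ be the event that $t$ and $t+u$ are consecutive visit times of $G$. We have shown that the probability of a slip starting at $0$ is at most
$$4\sum_{j=3n}^{7n-1}\sum_{u=1}^n\mathbb E\big[\mathbb 1_{B(0,u)}(h_{j-u}(X_u)-h_j(X_0))^2\big].$$
In the terms with index $j$, shift time by $t=7n-j$. All the terms then involve the same martingale $M_t:=h_{7n-t}(X_t)$, $0\le t\le7n$, and the sum becomes
$$4\,\mathbb E\bigg[\sum_{t=1}^{4n}\sum_{u=1}^n\mathbb 1_{B(t,u)}(M_{t+u}-M_t)^2\bigg].$$

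Let $T_1\le T_2\le\cdots$ be the successive visit times of $G$, truncated at $7n$. The double sum is at most $\sum_i(M_{T_{i+1}}-M_{T_i})^2$. By optional stopping, the expectation of this quantity is at most
$$\mathbb E[M_{7n}^2]-\mathbb E[M_0^2]=\mathcal E_{7n}(\mathbb 1_A)\le\varepsilon .$$
So a slip starts at $0$ with probability at most $4\varepsilon$. □

PROOF OF PROPOSITION 2.1. Let $l:=m-2n$. Suppose that $X_0$ and $X_l$ belong to $G$ and that no bad excursion starts at the times $0,\dots,l-1$. Following the successive visits to $G$, we obtain
$$b_m(X_0)=b_{2n}(X_l)=a_{2n}(X_l).$$
By (6), the last term differs from $\mathbb 1_A(X_m)$ with probability at most $2\varepsilon$. Lemmas 2.3 and 2.4 now give
$$\mathbb P[b_m(X_0)\ne\mathbb 1_A(X_m)]\le\big(2+656\,n+332(m-2n)\big)\frac\varepsilon\delta\le332\,\frac{m\varepsilon}\delta .\qquad\square$$

**3. From sets to functions.** We keep the assumption $\delta=\lambda_n(n)>0$. The decomposition below is essentially due to Kwok, Lau, Lee, Oveis Gharan and Trevisan [11], who work on graphs. We prove it in the form we need.

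**LEMMA 3.1.** *Let $f$ and $\eta$ be as in Theorem 1.2. There is a function $\tilde f=t_1+\sum_i\Delta_i\mathbb 1_{A_i}$, where $t_1\in\mathbb R$, $\Delta_i>0$ and the sum has at most $2n$ terms, such that*
$$\|f-\tilde f\|^2\le\frac{6\eta}\delta,\qquad\sum_i\Delta_i^2\,\mathcal E_{9n}(\mathbb 1_{A_i})\le\frac{14\eta}\delta .$$

PROOF. Let $\alpha:=3\eta/(n\delta)$. Choose $t_1$ so that $\psi_0:=(t_1-f)_+$ satisfies $\|\psi_0\|^2=\alpha$. Suppose that $t_i$ has been defined. If $\|(f-t_i)_+\|^2\le\alpha$, stop, and put $r:=i$ and $\psi_r:=(f-t_r)_+$. Otherwise, by continuity, choose $t_{i+1}>t_i$ so that
$$\psi_i:=\big(\min(f-t_i,\,t_{i+1}-f)\big)_+$$
satisfies $\|\psi_i\|^2=\alpha$. The functions $\psi_i$ have disjoint supports.

If Lipschitz functions $\varphi_i$ on $\mathbb R$ satisfy $\sum_i|\varphi_i'|\le1$ almost everywhere, then (5) shows that
$$\sum_i\mathcal E_{9n}(\varphi_i(f))\le\eta .\tag{8}$$
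This applies to the $\psi_i$. If $t_{2n}$ were defined, at least $n+1$ of the functions $\psi_0,\dots,\psi_{2n-1}$ would satisfy
$$\mathcal E_n(\psi_i)\le\mathcal E_{9n}(\psi_i)\le\eta/n=\delta\|\psi_i\|^2/3,$$
contrary to Lemma 2.2. So the construction stops with $r<2n$, and $\sum_{i=0}^r\|\psi_i\|^2\le6\eta/\delta$.

For $1\le i<r$, take $\Delta_i:=t_{i+1}-t_i$ and $A_i:=\{f>t_i+\Delta_i/2\}$. Then $\tilde f$ rounds $f$ to the nearest $t_i$, so $|f-\tilde f|=\sum_{i=0}^r\psi_i$. This gives the first bound.

The truncations $f_i:=\min((f-t_i)_+,\Delta_i)$ are also covered by (8), and $|f_i-\Delta_i\mathbb 1_{A_i}|=\psi_i$. Since $\mathcal E_{9n}$ is a nonnegative quadratic form bounded by $\|\cdot\|^2$,
$$\sum_i\Delta_i^2\,\mathcal E_{9n}(\mathbb 1_{A_i})\le2\sum_i\mathcal E_{9n}(f_i)+2\sum_i\|\psi_i\|^2\le\frac{14\eta}\delta .\qquad\square$$

PROOF OF THEOREM 1.2. Let $b^{(i)}_m$ be the functions associated with $A_i$ by Proposition 2.1, and put $g_m:=t_1+\sum_i\Delta_ib_m^{(i)}$. A sequence of period at most $2n$ is a linear combination of the sequences $(\omega^m)_m$, $\omega\in\mathcal R_{2n}$. Hence $g_m=\sum_\omega\omega^mg_\omega$, with measurable functions $g_\omega$ taking finitely many values.

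For $m\ge2n$, the triangle and Cauchy–Schwarz inequalities give
$$\begin{aligned}\mathbb E\big[|f(X_m)-g_m(X_0)|^2\big]^{1/2}&\le\sqrt{6\eta/\delta}+\sum_i\Delta_i\sqrt{332\,m\,\mathcal E_{9n}(\mathbb 1_{A_i})/\delta}\\&\le\big(\sqrt3+\sqrt{2\cdot332\cdot14}\big)\frac{\sqrt{nm\eta}}\delta .\end{aligned}$$
The numerical factor is less than $100$. □

PROOF OF THEOREM 1.1. By (5), $\mathcal E_m(f)$ is the least mean square error in predicting $f(X_m)$ from $X_0$. Letting $\eta$ decrease to $\mathcal E_{9n}(f)$ in Theorem 1.2, we get
$$\mathcal E_m(f)\le10^4\,\frac{nm}{\lambda_n(n)^2}\,\mathcal E_{9n}(f)\tag{9}$$
for $m\ge2n$. For $1\le m<2n$ this holds by monotonicity. It extends to complex $f$ by separating real and imaginary parts.

Now let $k\le n\le m$ and $a:=\lceil n/k\rceil$, so that $n\le ak\le2n$. Apply (9) to the kernel $P^a$, with $k$ in place of $n$ and $\lceil m/a\rceil\le2mk/n$ in place of $m$. Since $\lambda_k(ak)\ge\lambda_k(n)$ and $9ak\le18n$, we obtain (1).

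For a semigroup $(P_t)_{t\ge0}$, argue in the same way with the kernel $P_{n/k}$. □

We close this section with the optimality statements. On $N$ points one can always take $k=n=d=N$ and $\delta=1$. The next example thus shows that the factor $k^2$ in (1) and the lower bound in (2) for $j=1$ have the right order, even if $18$ and $9$ are replaced by larger constants. It also shows that $N-2$ steps may reveal nothing.

**PROPOSITION 3.2.** *For every odd $N\ge7$ and every integer $L\ge1$, there exist a kernel on $N$ points, a function $f$ and an integer $m\ge N$ such that $\mathcal E_m(f)>0$ and*
$$\frac{\mathcal E_m(f)}m\ge\frac{cN^2}{L^3}\,\frac{\mathcal E_{LN}(f)}N .$$
*For this kernel, $\tau_1<+\infty$, $\tau_1\lambda_1(LN)\le CL^3/N$ and $\lambda_1(N-2)=0$.*

PROOF. Write $N=2p+1$, and let $S$ be the disjoint union of the cycles $\mathbb Z/p\mathbb Z$ and $\mathbb Z/(p+1)\mathbb Z$. A step has two parts. First, a particle at one of the two origins jumps to the other origin with probability $\theta$. Then the particle advances by one unit on its cycle. The uniform law is invariant.

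Let $u$ and $v$ be the restrictions of $f$ to the two cycles, seen as periodic sequences. A direct computation gives
$$\mathcal E_1(f)=\frac{2\theta(1-\theta)}N|u(1)-v(1)|^2 .$$
Since $\mathcal E_m(f)=\sum_{i<m}\mathcal E_1(P^if)$, the form $\mathcal E_m$ has rank at most $m$, whence $\lambda_1(N-2)=0$. Furthermore, as $\theta\to0$ with $N$ and $m$ fixed,
$$\mathcal E_m(f)=\frac{2\theta}N\sum_{i=1}^m|u(i)-v(i)|^2+O(\theta^2)\|f\|^2 .$$

Take $m=p(p+1)$. By the Chinese remainder theorem, the sum runs over all pairs formed by one point of each cycle. For centered $f$ it is at least $pN\|f\|^2$. So for small $\theta$ we have $\lambda_1(m)\ge\theta p$, and therefore $\tau_1\le CN/\theta$.

Finally choose $u(i)=\cos(2\pi i/p)$ and $v(i)=\cos(2\pi i/(p+1))$. This $f$ is centered and $\|f\|^2=1/2$, so $\mathcal E_m(f)/m\ge\theta/(2N)$. On the other hand, $|u(i)-v(i)|\le2\pi i/p^2$, so $\mathcal E_{LN}(f)\le CL^3\theta/N^2$ for small $\theta$. The remaining claims follow. □

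**4. Relaxation times and eigenvalues.** This section proves Theorem 1.3. Let $d$ be admissible, so that $\lambda_d(d)\ge3/4$.

We will use a standard consequence of the spectral theorem: a contraction $T$ is the sum of a contraction of rank at most $j$ and of an operator of norm at most $\sigma_j(T)$. In particular, outside the disc of radius $\sigma_j(P^m)^{1/m}$, the spectrum of $P$ consists of isolated eigenvalues of finite multiplicity.

PROOF OF (2). By (9) and the variational definition of singular values, $\lambda_j(m)\le Cdm\,\lambda_j(9d)$ for all $m\ge1$. If $\tau_j$ is finite, the choice $m=\tau_j$ gives the lower bound.

For the upper bound, put $T:=P^{9d}$. The contraction $T$ multiplies $(j+1)$-dimensional volumes (square roots of Gram determinants) by at most $\sigma_j(T)$. Iterating, we get
$$\sigma_j(T^a)^{j+1}\le\sigma_j(T)^a\le\exp(-a\lambda_j(9d)/2).$$
It remains to take $a=\lceil2(j+1)/\lambda_j(9d)\rceil$ when $\lambda_j(9d)>0$. □

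To pass from eigenvalues to relaxation times we use a classical determinant argument, in which positivity plays no role.

**LEMMA 4.1.** *Let $V$ be a contraction of a complex Hilbert space, with $\sigma_d(V)\le1/2$ and spectral radius at most $1/2$. Then $\|V^{110d}\|\le1/2$.*

PROOF. Write $V=E+F$, with $\|E\|\le1/2$, $\|F\|\le1$ and $F$ of rank at most $d$. For $|z|\le3/2$ we have $\|(\mathrm{Id}-zE)^{-1}\|\le4$ and
$$\mathrm{Id}-zV=(\mathrm{Id}-zE)(\mathrm{Id}-K(z)),\qquad K(z):=z(\mathrm{Id}-zE)^{-1}F .$$
The operator $K(z)$ has rank at most $d$ and norm at most $6$.

On this disc, $\Phi(z):=\det(\mathrm{Id}-K(z))$ is holomorphic and does not vanish. It satisfies $\Phi(0)=1$ and $|\Phi|\le7^d$. Harnack's inequality, applied to $d\ln7-\ln|\Phi|$, gives $|\Phi(z)|\ge7^{-10d}$ for $|z|=5/4$.

Recall from [8, Chapter V] that, for $K$ of finite rank,
$$\|(\mathrm{Id}-K)^{-1}\|\le\frac{\prod_i(1+\sigma_i(K))}{|\det(\mathrm{Id}-K)|}.$$
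It follows that $\|(\mathrm{Id}-zV)^{-1}\|\le4\cdot7^{11d}$ for $|z|=5/4$. Cauchy's estimate gives $\|V^M\|\le4\cdot7^{11d}(4/5)^M$, which is less than $1/2$ for $M=110d$. □

PROOF OF (3). For the upper bound we may assume $r_j<1$. Let $r_j<r<1$, and let $\mathcal K$ be the kernel of the Riesz projection associated with the spectrum in $\{|z|>r\}$. It is an invariant subspace of codimension at most $j$, on which $P$ has spectral radius at most $r$.

With $L:=d\lceil1/(1-r^d)\rceil$, the restriction $V$ of $P^L$ to $\mathcal K$ satisfies the assumptions of Lemma 4.1. Every subspace of dimension $j+1$ meets $\mathcal K$ nontrivially, so
$$\tau_j\le110\,dL\le\frac{220\,d^2}{1-r^d}.$$
Let $r$ decrease to $r_j$ and use the lower bound in (2).

For the lower bound in (3) we may assume $\sigma:=\sigma_j(P^{9d})<1$. Let $\rho<1$ satisfy $\rho^{9d(j+1)}>\sigma$. The spectrum in $\{|z|>\rho\}$ consists of finitely many eigenvalues of finite multiplicity. If their total multiplicity exceeded $j$, there would be an invariant subspace of dimension $j+1$ on which $|\det P^{9d}|>\sigma$. This contradicts the bound on volumes used above. Hence
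$$r_j^d\le\sigma^{1/(9(j+1))}\le\exp\Big(-\frac{\lambda_j(9d)}{18(j+1)}\Big),$$
which is enough. □

For the last assertion we need a consequence of the Hilbert inequality of Montgomery and Vaughan [15]. If finitely many real numbers $x_s$ are at mutual distances at least $\rho$ modulo $1$, then
$$\sum_{m=M+1}^{2M}\Big|\sum_sc_se^{2\pi imx_s}\Big|^2\ge(M-\rho^{-1})\sum_s|c_s|^2 .\tag{10}$$

PROOF OF (4). Let $\gamma>1-|z|$. It suffices to bound the distance by $Cd^3\gamma$. Let $c_0$ be a small universal constant, fixed below. If $\gamma\ge c_0d^{-4}$, the trivial bound $\operatorname{dist}(z,\mathcal R_{2d})\le\gamma+\pi/(2d)$ is enough.

Otherwise $|z|^d>1/2$, so $z$ is an eigenvalue. Let $f$ be a normalized eigenfunction and $\zeta:=z/|z|$. Then
$$\mathcal E_{9d}(f)=1-|z|^{18d}\le18\,d\gamma .$$
Apply Theorem 1.2 to the real and imaginary parts of $f$, condition on $X_0$ and take the scalar product with $f$. We obtain numbers $c_\omega$ such that
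$$\forall m\ge2d,\qquad\Big|\zeta^m-\sum_{\omega\in\mathcal R_{2d}}c_\omega\omega^m\Big|\le m\gamma+Cd\sqrt{m\gamma}.$$

Put $M:=\lfloor c_1/(d^2\gamma)\rfloor$, with $c_1$ so small that the right-hand side is at most $1/2$ for $m\le2M$. Then choose $c_0$ so small that $M\ge6d^2$.

If $\zeta\in\mathcal R_{2d}$, there is nothing to prove. Otherwise, let $2\pi\rho$ be the smallest angle between two points of $\mathcal R_{2d}\cup\{\zeta\}$. By (10), $M-\rho^{-1}\le M/4$, so
$$\rho\le\frac4{3M}<\frac1{4d^2}.$$
Distinct points of $\mathcal R_{2d}$ form an angle of at least $2\pi/(4d^2)$, so the smallest angle involves $\zeta$. Hence $\operatorname{dist}(z,\mathcal R_{2d})\le\gamma+2\pi\rho\le Cd^2\gamma$. □

**5. Low temperature and simulated annealing.** Since $1-r\le1-r^d\le d(1-r)$ for $0\le r\le1$, Theorem 1.3 has the following consequence.

**COROLLARY 5.1.** *Let $(P_\beta)_{\beta\ge1}$ be Markov kernels with invariant probabilities, on spaces which may depend on $\beta$. Assume that $P_\beta$ has an admissible integer $d_\beta=\exp(o(\beta))$. Then for each fixed $j\ge1$, the quantities*
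$$\tau_j,\qquad1/\lambda_j(9d_\beta),\qquad1/(1-r_j)$$
*are either all infinite or equal up to factors $\exp(o(\beta))$. If $d_\beta$ is bounded, so are these factors.*

With $j=1$ and a constant $d_\beta\ge\operatorname{card}(S)$, we recover the absence of delay proved in [14].

We now turn to a family with no finite landscape behind it. Let $S=(\mathbb R/\mathbb Z)^D$ and let $F:S\to S$ be any measurable map. For $\beta\ge1$, put
$$P_\beta(x,dy):=q_\beta(y-F(x))\,dy,\qquad q_\beta(y):=\Big(\frac\beta{2\pi}\Big)^{D/2}\sum_{l\in\mathbb Z^D}e^{-\beta|y+l|^2/2}.$$
From now on the constants may depend on $D$. Elementary estimates give
$$e^{-C\beta}\le q_\beta\le C\beta^{D/2},\qquad|\nabla\ln q_\beta|\le C\beta,\qquad|\partial_\beta\ln q_\beta|\le C.\tag{11}$$
By Doeblin's condition, $P_\beta$ has a unique invariant probability $\mu_\beta$. Its density $w_\beta$ obeys the same upper and lower bounds as $q_\beta$. Thus $P_\beta(x,\cdot)\ge e^{-C\beta}\mu_\beta$, and
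$$H:=\limsup_{\beta\to+\infty}\beta^{-1}\ln\tau_1(P_\beta)$$
is finite. This constant plays the role of $H_3$.

Although $\mu_\beta$ is unknown, we can bound
$$\|P_\beta\|_{\mathrm{HS}}^2=\iint\frac{q_\beta(y-F(x))^2}{w_\beta(y)}\,\mu_\beta(dx)\,dy\le\sup q_\beta .$$
So $d_\beta:=\lceil4\sup q_\beta\rceil\le C\beta^{D/2}$ is admissible, and Corollary 5.1 applies whatever the dynamics of $F$. This lets us extend to these models the annealing result stated for finite spaces in Remark 4.6(c) of [14].

**THEOREM 5.2.** *Let $b>H$ and $\beta(t):=1+b^{-1}\ln(1+t)$. Let $m_0$ be any probability on the torus, and define $m_{t+1}:=m_tP_{\beta(t)}$ for $t\in\mathbb N$. Then the total variation distance between $m_t$ and $\mu_{\beta(t)}$ tends to $0$.*

We first need to control the variations of the invariant probability.

**LEMMA 5.3.** *If $1\le\beta\le\beta'\le\beta+c/\beta$, then $|\ln(w_{\beta'}/w_\beta)|\le C\beta^{D+1}(\beta'-\beta)$.*

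PROOF. By (11), we can divide $S$ into $N\le C\beta^D$ cubes $S_i$, on each of which every translate of $q_\beta$ varies by a factor at most $2$. Let $u_i$ be the uniform law on $S_i$, and put
$$B(x,i):=\tfrac14P_\beta(x,S_i),\qquad R(x,\cdot):=P_\beta(x,\cdot)-\sum_iB(x,i)u_i .$$
Define $R'$ in the same way from $P_{\beta'}$, with the same $B$. Both kernels have mass $3/4$, and $R\ge P_\beta/2$. By (11), $|R'-R|\le\kappa R$ with $\kappa:=C(\beta'-\beta)$. Taking $c$ small, we can make $\kappa\beta$ as small as we wish, and in particular $\kappa\le1/4$.

Consider the measures $\Gamma_i:=\sum_{l\ge0}u_iR^l$ and their analogues $\Gamma_i'$. We have
$$|\Gamma_i'-\Gamma_i|\le\kappa\sum_{l\ge1}l(1+\kappa)^lu_iR^l .$$
For $l\ge1$ the density of $u_iR^l$ is at most $C\beta^{D/2}(3/4)^l$, while that of $\Gamma_i$ is at least $e^{-C\beta}$. So for a large constant $C_1$, the terms with $l>C_1\beta$ contribute at most $\kappa\Gamma_i$. The other terms contribute at most $C\kappa\beta\,\Gamma_i$. Hence $|\ln(d\Gamma_i'/d\Gamma_i)|\le C\kappa\beta$.

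The $N\times N$ matrix with entries $\int B(x,j)\,\Gamma_i(dx)$ is positive and stochastic. If $\nu$ is its invariant law, then $\frac14\sum_i\nu(i)\Gamma_i$ is an invariant probability for $P_\beta$, so it equals $\mu_\beta$. The same holds with primes. By the matrix tree formula [7], each $\nu(i)$ is a ratio of sums of products of $N-1$ entries. Therefore $|\ln(\nu'(i)/\nu(i))|\le CN\kappa\beta$, and the lemma follows. □

PROOF OF THEOREM 5.2. Let $\chi_t$ be the norm of $dm_t/d\mu_{\beta(t)}-1$ in $\mathbb L^2(\mu_{\beta(t)})$. It is finite for $t\ge1$, and it bounds the total variation distance.

Fix a large $t$, and put $\beta:=\beta(t)$ and $L_t:=9d_\beta$. Between times $t$ and $t+L_t$, the inverse temperature varies by at most $L_t/(bt)$. By (11) and Lemma 5.3, for $0\le l\le L_t$, the densities
$$\frac{dm_{t+l}}{d(m_tP_\beta^l)}\qquad\text{and}\qquad\frac{d\mu_{\beta(t+l)}}{d\mu_\beta}$$
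lie between $e^{-\kappa_t}$ and $e^{\kappa_t}$, where $\kappa_t=t^{-1+o(1)}$. The density of $m_tP_\beta^l$ with respect to $\mu_\beta$ is the image under $P_\beta^{*l}$ of that of $m_t$. The triangle inequality then gives
$$\chi_{t+l}\le\sigma_1(P_\beta^l)\,\chi_t+C\kappa_t(1+\chi_t).\tag{12}$$

By the lower bound in (2), the kernel $P_\beta$ satisfies
$$\lambda_1(L_t)\ge\frac1{Cd_\beta\,\tau_1(P_\beta)}\ge t^{-H/b-o(1)} .$$
Choose $H/b<\alpha<1$. For large $t$, (12) yields
$$\chi_{t+L_t}\le(1-t^{-\alpha})\chi_t+o(t^{-\alpha}).$$
Define $t_{i+1}:=t_i+L_{t_i}$, starting from a large $t_0$. Since $L_t=t^{o(1)}$, the series $\sum_it_i^{-\alpha}$ diverges, and so $\chi_{t_i}\to0$. The intermediate times are covered by (12), because $\sigma_1\le1$. □

We finish with some comments on the scope of these results.

**REMARK 5.4.** (a) Positivity is essential in Theorem 1.1. On $\mathbb R^2$, let $T$ be the rotation of angle $\theta$ followed by the multiplication of the second coordinate by $1-\theta$. This is a contraction with $\sigma_2(T^2)=0$. For $f=(1,0)$ and fixed $n$, we have $\|f\|^2-\|T^nf\|^2=O(\theta^3)$. Yet the loss after $\lfloor1/\theta\rfloor$ steps has a positive limit as $\theta\to0$. The mean rate is therefore multiplied by a factor of order $\theta^{-2}$, with only two modes.

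(b) The absence of delay is what gives the condition $b>H$ in Theorem 5.2. The same argument on blocks of length $\tau_1$ would produce an error of order $\tau_1^2/t$, up to logarithmic factors, and would require $b>2H$. We do not claim that $b\ge H$ is necessary for every map $F$.

(c) The numerical constants are not optimized. On a finite set we use $9\operatorname{card}(S)$ iterations, whereas Remark 4.6(b) of [14] suggests $\operatorname{card}(S)-1$. The powers $\delta^{-2}$ in (1) and $d^3$ in (3) and (4) are not claimed to be optimal, and Proposition 3.2 concerns discrete time only.

## REFERENCES

[1] CATONI, O. (1999). Simulated annealing algorithms and Markov chains with rare transitions. *Séminaire de Probabilités XXXIII. Lecture Notes in Math.* **1709** 69–119. Springer, Berlin.

[2] CHATTERJEE, S. (2025). Spectral gap of nonreversible Markov chains. *Ann. Appl. Probab.* **35**.

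[3] DMITRIEV, N. and DYNKIN, E. (1946). On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* **10** 167–184.

[4] EBERLE, A. and LÖRLER, F. (2026). Relaxation times of non-reversible Markov processes. Preprint, arXiv:2607.10801.

[5] FILL, J. A. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Probab.* **1** 62–87.

[6] FINE, N. J. and WILF, H. S. (1965). Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* **16** 109–114.

[7] FREIDLIN, M. I. and WENTZELL, A. D. (1984). *Random Perturbations of Dynamical Systems.* Springer, Berlin.

[8] GOHBERG, I. C. and KREIN, M. G. (1969). *Introduction to the Theory of Linear Nonselfadjoint Operators.* Amer. Math. Soc., Providence, RI.

[9] JERISON, D. (2013). General mixing time bounds for finite Markov chains via the absolute spectral gap. Preprint, arXiv:1310.8021.

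[10] KARPELEVICH, F. I. (1951). On the characteristic roots of matrices with nonnegative elements. *Izv. Akad. Nauk SSSR Ser. Mat.* **15** 361–383.

[11] KWOK, T. C., LAU, L. C., LEE, Y. T., OVEIS GHARAN, S. and TREVISAN, L. (2013). Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. In *Proc. 45th ACM Symposium on Theory of Computing* 11–20.

[12] LASOTA, A., LI, T.-Y. and YORKE, J. A. (1984). Asymptotic periodicity of the iterates of Markov operators. *Trans. Amer. Math. Soc.* **286** 751–764.

[13] MEHTA, J. C. and SCHULMAN, L. J. (2020). Edge expansion and spectral gap of nonnegative matrices. In *Proc. 31st ACM–SIAM Symposium on Discrete Algorithms.*

[14] MICLO, L. (2002). About relaxation time of finite generalized Metropolis algorithms. *Ann. Appl. Probab.* **12** 1492–1515.

[15] MONTGOMERY, H. L. and VAUGHAN, R. C. (1974). Hilbert's inequality. *J. London Math. Soc. (2)* **8** 73–82.

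[16] MORSE, M. and HEDLUND, G. A. (1938). Symbolic dynamics. *Amer. J. Math.* **60** 815–866.

[17] PAULIN, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* **20** no. 79.

[18] VILLANI, C. (2009). Hypocoercivity. *Mem. Amer. Math. Soc.* **202** no. 950.
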